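# Exponential Convergence of Ordinal Comparison for Unbounded Performance Measures by Simulation from Saved States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal comparison of regenerative systems with light-tailed cycles converges exponentially when the performance function is bounded. For unbounded functions this rate can fail, even for the length of an M/M/1 queue. We determine when it can be recovered by simulation planning. A single plan is constructed that restores saved states and repeats selected transitions. It uses no transition law, moment bound, or Lyapunov function. It converges exponentially for Markov systems on Euclidean state spaces, provided that bounded time averages do so and a geometric drift condition with controlled one-step growth holds.

For selecting the best design, exact conditions are obtained in the case of countable irreducible chains with light-tailed cycles, positive transition probabilities bounded away from zero, and performance functions of one sign. Some consistent black-box plan converges exponentially if and only if, for the relevant designs, the performance function has a steady-state moment of order greater than one. Our plan succeeds whenever any such plan does. Without saved states, the exact condition is that the averages over all possible cycles be bounded.

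**Key Words.** Ordinal optimization, simulation planning, Markov chains, large deviations, splitting.

## 1. Introduction

This paper concerns the range of validity of a basic principle of ordinal optimization: the probability of ranking simulated designs incorrectly decays exponentially in the simulation budget. Dai (Ref. 1) proved this principle for regenerative discrete event dynamic systems (DEDS) under two main hypotheses. The cycle length has an exponential moment, and the function being averaged is bounded. He asked for rates for general DEDS and for an understanding of what simulation planning can achieve.

Boundedness excludes mean queue lengths, delays, and holding costs in systems with unlimited buffers. The exclusion is not technical. For the M/M/1 queue, the probability that the time average overestimates the mean queue length has exponential rate zero (Ref. 2, Proposition 1.1). Its logarithm is of order $-\sqrt t$ (Ref. 3).

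The known remedies use information about the model. For i.i.d. outputs, Fu and Jin (Ref. 4) show that sample means need a finite moment generating function, and that a truncation suited to the distributions restores the exponential rate. Glynn and Juneja (Ref. 5) give procedures based on known moment bounds, and prove that fixed-confidence guarantees are impossible without some restriction. For Markov chains, Meyn (Ref. 2) obtains a pair of one-sided estimators from control variates built from the transition kernel and a Lyapunov function. Kontoyiannis and Meyn (Ref. 6) use a dominating function whose mean is known.

We replace such information by a common facility of simulators, that of saving a state and continuing from it more than once. The reason it helps is as follows. A misleading excursion can change a time average substantially while occupying a vanishing fraction of the run, so its probability need not be exponentially small. Our plan audits the run. It repeats the transitions that lead to large values, with an effort matched to their contribution to the estimate. To survive the audit, the misleading behavior must recur over a fixed fraction of the budget.

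Theorem 3.1 shows that this *audited plan* carries exponential convergence from bounded to unbounded functions under a geometric drift condition with controlled one-step growth. Regeneration is not assumed.

Theorem 4.1 gives converses for selecting the best design. It applies to countable irreducible chains with light-tailed cycles, positive transition probabilities bounded away from zero, and a performance function $l$ of one sign. Among plans that are consistent on this class, the conditions are the following. They are imposed on each design for which overestimating the mean of $|l|$ can cause an error.

| Plans allowed | Exponential convergence is attainable if and only if | A plan attaining it |
|---|---|---|
| Ordinary runs, with any decision rule | the average of $\lvert l\rvert$ over a cycle is a.s. bounded | time averages |
| Runs with saved states | $\lvert l\rvert^{1+\eta}$ has finite steady-state mean for some $\eta>0$ | the audited plan |

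Thus an averaged form of the boundedness hypothesis in Ref. 1 is necessary for every consistent rule based on ordinary runs. With saved states, even infinite variance is permitted.

Several ingredients are classical. Continuing a saved state repeatedly is the idea of splitting (Refs. 7–8), and resets have also been studied in reinforcement learning (Ref. 9). Weighting a state by the contribution of the paths through it resembles the contributon flux of transport theory (Ref. 10). Our lower bounds use the standard change of measure (Refs. 5 and 11). We use the method of types and other standard entropy inequalities from Ref. 12, and the usual construction of drift functions from Ref. 13. To our knowledge, the audited plan and the characterization are new.

Section 2 states the problem. Section 3 constructs and analyzes the audited plan. Section 4 proves the necessary and sufficient conditions. Section 5 gives a simpler plan, with a finite-time bound, for functions of polynomial growth. Section 6 concludes the paper.

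## 2. Problem Statement

Each design $\theta\in\Theta=\{\theta_1,\dots,\theta_N\}$, $N\ge2$, is a discrete-time Markov chain $\{X_k\}$ on a Borel set $\mathscr X\subset R^d$. It has kernel $P$, initial state $o$, invariant law $\pi$, and a measurable performance function $l$ with $\pi(|l|)<\infty$. Dependence on $\theta$ is suppressed when one design is considered. The performance measure is $J(\theta)=\pi(l)$, and the designs are indexed so that

$$J(\theta_1)>J(\theta_2)>\dots>J(\theta_N).$$

A *plan* with budget $t$ simulates at most $t$ transitions. At each step, it chooses a design and a state $x$ that is either $o$ or was generated earlier for that design. It then receives a fresh sample from $P(x,\cdot)$. The choices may be adaptive and randomized. The plan can evaluate $l$, but it does not know $P$ or the order of the designs, and it does not control the random numbers of the simulator. Only transitions are charged to the budget. A plan is *ordinary* if it continues each generated state at most once, although it may start a new run from $o$ at any time.

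At the end, the plan selects a design. Following Ref. 1, let $I_{M,N}(t)=1$ if this design is one of the $M$ best, and $I_{M,N}(t)=0$ otherwise. A family of events is *exponentially rare* if its probability is $O(e^{-\alpha t})$ for some $\alpha>0$. A plan *converges exponentially* if $\{I_{M,N}(t)=0\}$ is exponentially rare.

Write $S_n(g)=(1/n)\sum_{i=0}^{n-1}g(X_i)$, and let $\mathrm{KL}(\cdot\|\cdot)$ denote relative entropy. The following assumptions will be used.

**(A1)** The law $\pi$ is ergodic, and $S_n(g)\to\pi(g)$ in probability for every $\pi$-integrable $g$.

**(A2)** For every bounded measurable $g$ and every $\epsilon>0$, $\text{Prob}[|S_n(g)-\pi(g)|>\epsilon]$ decays exponentially in $n$.

**(A3)** There are $\lambda\in(0,1)$, $s>0$, and a finite function $V\ge\max\{1,|l|\}$, with $\log V$ uniformly continuous on $\mathscr X$, such that

$$PV\le\lambda V\ \text{ outside a bounded set},\qquad \sup_x E_x\big[e^{sV(X_1)/V(x)}\big]<\infty. \tag{1}$$

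Assumption (A2) is the conclusion that we wish to extend to $l$. It holds for regenerative chains with light-tailed cycles (Lemma 4.1); for geometrically ergodic chains, see Ref. 14. The second condition in (1) concerns only the growth factor of $V$ in one step. It does not require an exponential moment of $l$. The continuity requirement is automatic when $\mathscr X\subset Z^d$.

## 3. General Cases

### 3.1. Audited Plan

Let $n=\lfloor t/(3N)\rfloor$. The plan computes an estimate $L(\theta,t)$ for each design by the four steps below, and selects a design with the largest estimate.

Put $C_j=[-j,j)^d$. Let $h$ be the largest positive integer for which $m=(2h2^h)^d+1\le n^{1/3}$. For the finitely many $n$ with no such $h$, the estimate is arbitrary. Partition $R^d$ into $m$ *cells*: the half-open dyadic cubes of side $2^{-h}$ in $C_h$, called inner cells, and the outer cell $*=R^d\setminus C_h$. In the rest of this section, $x$ and $y$ denote cells.

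**Step 1. Ordinary Run.** Generate $X_0,\dots,X_{n-1}$. Let $z_i$ be the cell of $X_i$, and close the sequence by setting $z_n=z_0$. Define

$$\nu(x,y)=\#\{0\le i<n:z_i=x,\ z_{i+1}=y\},\qquad \nu(x)=\sum_y\nu(x,y).$$

On the visited cells, $Q(x,y)=\nu(x,y)/\nu(x)$ is an irreducible kernel with invariant law $\hat\pi(x)=\nu(x)/n$.

**Step 2. Weights.** Consider an auxiliary experiment, whose probability and expectation are denoted by $\hat P$ and $\hat E$. Choose $i$ uniformly from $\{0,\dots,n-1\}$, and put $\Lambda=|l(X_i)|$ and $Z_0=z_i$. Generate $Z_1,Z_2,\dots$ by the time reversal of $Q$, which moves from $y$ to $x$ with probability $\nu(x,y)/\nu(y)$. Then

$$\hat P[Z_k=x_0,\dots,Z_0=x_k]=\hat\pi(x_0)\prod_{i=1}^kQ(x_{i-1},x_i). \tag{2}$$

Expectations under $\hat E$ are functions of the run and require no further simulation. Let

$$\tau_j=\min\{k\ge1:Z_k\subset C_j\},\qquad \mathcal J=\{1\le j\le h:\hat\pi(C_j)\ge1/2\}.$$

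For $j\in\mathcal J$, the time $\tau_j$ is finite $\hat P$-a.s. Define

$$r(b)=\hat E[\Lambda\wedge b],\qquad \psi(u)=\int_0^u(1+r(b))^{-2}\,db,$$

$$w(x)=\sum_{j\in\mathcal J}2^{-j}\,\hat E\Big[\frac{\psi(\Lambda)}{\tau_j}\sum_{k=1}^{\tau_j}1_{\{Z_k=x\}}\Big].$$

Since $r'(b)=\hat P[\Lambda>b]$ almost everywhere, we have $\hat E[\psi(\Lambda)]=\int_0^\infty r'(1+r)^{-2}\,db\le1$. Hence $\sum_xw(x)\le1$. Since $r$ is nondecreasing,

$$\Lambda\wedge b\le(1+r(b))^2\,\psi(\Lambda),\qquad b\ge0. \tag{3}$$

**Step 3. Audit.** For each visited cell $x$, let $n_x=\nu(x)+\lfloor nw(x)\rfloor$. Repeat the following independently $n_x$ times: choose uniformly one of the visits of the run to $x$, restore that state, and simulate one transition. Let $Q'(x,\cdot)$ be the empirical law of the cells reached. Note that

$$n_x\ge\max\{\nu(x),nw(x)\},\qquad \sum_xn_x\le2n, \tag{4}$$

so the budget is respected.

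**Step 4. Truncation.** For $j\in\mathcal J$, set $R_j=0$ if one of $Z_0,\dots,Z_{\tau_j}$ is the outer cell. Otherwise, set

$$R_j=\min\Big\{1,\ \prod_{k=1}^{\tau_j}\frac{Q'(Z_k,Z_{k-1})}{Q(Z_k,Z_{k-1})}\Big\}.$$

This is the fraction of the probability of the path that the audit confirms. Define

$$D(b)=\sum_{j\in\mathcal J}2^{-j}\,\hat E[(\Lambda\wedge b)(1-R_j)],\qquad B=\sup\{b\ge0:bD(b)\le1\}.$$

The value $B=\infty$ is allowed. With $l_b=\max\{-b,\min\{l,b\}\}$, the estimate is

$$L(\theta,t)=S_n(l_B).$$

It is the usual time average, truncated at a level chosen by the audit.

### 3.2. Basic Properties

Given the run, the audit samples for cell $x$ are i.i.d. with law

$$\bar P(x,y)=\frac1{\nu(x)}\sum_{i<n:\,z_i=x}P(X_i,y).$$

Put $e_x=\mathrm{KL}(Q'(x,\cdot)\|\bar P(x,\cdot))$ and

$$H=\frac1n\sum_xn_xe_x,\qquad \Delta=\sum_{x,y}\hat\pi(x)\big(|Q-\bar P|+|Q'-\bar P|\big)(x,y).$$

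**Lemma 3.1.** For every chain and every $c>0$, the events $\{H>c\}$ and $\{\Delta>c\}$ are exponentially rare.

**Proof.** Given the run, there are at most $(2n+1)^{m^2}$ possible arrays of audit counts. By the method of types, each has probability at most $\exp(-\sum_xn_xe_x)$, with $e_x$ evaluated at that array. Thus

$$\text{Prob}[H>c]\le(2n+1)^{m^2}e^{-nc},$$

and $m^2\le n^{2/3}$. By (4) and the Pinsker and Jensen inequalities, the part of $\Delta$ involving $Q'$ is at most $\sqrt{2H}$.

The part involving $Q$ is the maximum, over the $2^{m^2}$ arrays $a(x,y)\in\{-1,1\}$, of

$$\frac1n\sum_{i<n}\Big[a(z_i,z_{i+1})-\sum_yP(X_i,y)a(z_i,y)\Big].$$

The terms are bounded by 2, and all but the last are martingale differences. The Azuma inequality and a union bound complete the proof. □

The next lemma shows that the audit accepts every fixed truncation level.

**Lemma 3.2.** Fix $0<b<\infty$. Under (A1), $\text{Prob}[B<b]\to0$. Under (A1)–(A2), $\{B<b\}$ is exponentially rare.

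**Proof.** We prove both claims together. Call an event *rare* if its probability tends to zero in the first case, or if it is exponentially rare in the second. Call a nonnegative random variable *negligible* if it rarely exceeds any given positive constant.

For nonnegative numbers $a_k$, we have $1-\min\{1,\prod a_k\}\le\sum(1-a_k)^+$. Together with (2), this gives, for any integer $K$ and $j\in\mathcal J$,

$$\hat E[1-R_j]\le\hat P[\tau_j>K]+(K+1)\hat\pi(*)+K\Delta. \tag{5}$$

The variable $\Delta$ is negligible by Lemma 3.1. So is $\hat\pi(*)$, since it is eventually at most $S_n(1_{C_i^c})$ for each fixed $i$.

Let $j_1$ be the first index with $\pi(C_{j_1})>0$. Outside a rare event, every $j\in\mathcal J$ satisfies $j\ge j_1$, and then $\tau_j\le\tau_{j_1}$. Let $\chi$ be the indicator of $C_{j_1}^c$, and define

$$u_0=v_0=1,\qquad u_{k+1}=\chi Pu_k,\qquad v_{k+1}=\chi Qv_k.$$

We regard functions of cells as functions of states, and write $\|g\|=S_n(|g|)$. By (2), $\hat P[\tau_{j_1}>K]=\|v_K\|$. By ergodicity, $\pi(u_K)\to0$ as $K\to\infty$.

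We claim that $\|u_k-v_k\|$ is negligible for each $k$. This is clear for $k=0$. Assume it for $k$, and fix $\epsilon>0$. Choose $[0,1]$-valued finite linear combinations $g,g'$ of indicators of dyadic cubes such that

$$\pi(|u_k-g|)<\epsilon,\qquad \pi(|Pu_k-g'|)<\epsilon.$$

Invariance gives $\pi(|Pg-g'|)<2\epsilon$. For large $n$, both $g$ and $g'$ are constant on cells. Since $\bar Pg(x)$ is the average of $Pg$ over the visits to $x$, we have $\|\bar Pg-g'\|\le\|Pg-g'\|$. Also, $Q$ is a contraction for $\|\cdot\|$, because $\hat\pi$ is invariant. Comparing $Qv_k$ successively with $Qg$, $\bar Pg$, $g'$, and $Pu_k$ yields

$$\|v_{k+1}-u_{k+1}\|\le\|v_k-u_k\|+\Delta+\|u_k-g\|+\|Pg-g'\|+\|g'-Pu_k\|.$$

The last three terms are time averages of fixed bounded functions. The right side is therefore at most $5\epsilon$ outside a rare event. This proves the claim.

Choose $K$ with $\pi(u_K)<b^{-2}/2$. Outside a rare event, (5) is at most $b^{-2}$ for all $j\in\mathcal J$. Then $D(b)\le1/b$, so $B\ge b$. □

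### 3.3. Exponential Rate

The main step is to show that the audit does not accept a false contribution from large values of $|l|$.

**Lemma 3.3.** Assume (A1)–(A3). For each $\epsilon\in(0,1]$ and every sufficiently large constant $b_0$, the event $\{r(B)>r(b_0)+\epsilon\}$ is exponentially rare.

**Proof.** Fix $j$ such that $\pi(C_j)>1/2$ and $PV\le\lambda V$ outside $C_j$. By (A2), we may restrict attention to the event $j\in\mathcal J$. Write $\tau=\tau_j$.

Uniform continuity of $\log V$ has two consequences. First, $v_*=\sup_{C_j\cap\mathscr X}V$ is finite. Second, the largest ratio $\omega_n$ of two values of $V$ in one inner cell tends to 1. For an inner cell $x$ meeting $\mathscr X$, let $\bar V(x)$ be the supremum of $V$ on $x\cap\mathscr X$. Put $U=V(X_1)/V(X_0)$, and define

$$\kappa=(1-\lambda)/4,\qquad \lambda_1=\lambda+3\kappa<1,\qquad \beta=\lambda_1^{-1/3},$$

$$\Gamma_1=1+2\sup_{\xi\in\mathscr X} E_\xi[U],\qquad \Gamma_2=v_*\Gamma_1\sum_{k\ge1}\beta^{2k}\lambda_1^{k-1}<\infty.$$

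Choose $G\ge\max\{1,4\Gamma_2/\epsilon\}$. By (1), we can then choose $A\ge1$ such that

$$2G\sup_\xi E_\xi[U1_{\{U>A/2\}}]\le\kappa.$$

Let $\varphi(u)=u$ for $u\le A$, and $\varphi(u)=Gu$ for $u>A$. For inner cells meeting $\mathscr X$, set $\Phi(x,y)=\varphi(\bar V(y)/\bar V(x))$. Set $\Phi(x,*)=0$.

*A drift inequality for the audit.* Take $n$ so large that $\omega_n\le2$ and $\omega_n\lambda\le\lambda+\kappa$. For a transition from a state in an inner cell $x$ to a state in $y$,

$$\Phi(x,y)\le\varphi(\omega_nU)\le\min\{2GU,\ \omega_nU+2GU1_{\{U>A/2\}}\}.$$

Hence the mean of $\Phi(x,\cdot)$ under $\bar P(x,\cdot)$ is at most $\lambda+2\kappa$ if $x\not\subset C_j$. It is at most $\Gamma_1-\kappa$ in all cases.

Use (1), the bound $\Phi\le2GU$, and the inequality $e^u\le1+u+u^2e^u/2$ for $u\ge0$. They give a constant $\sigma>0$, independent of $n$, $x$, and the run, such that

$$\sigma^{-1}\log\sum_y\bar P(x,y)e^{\sigma\Phi(x,y)}\le\sum_y\bar P(x,y)\Phi(x,y)+\kappa.$$

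We apply the entropy inequality $\mu'(g)\le\mathrm{KL}(\mu'\|\mu)+\log\mu(e^g)$ with $g=\sigma\Phi(x,\cdot)$. It bounds $\sum_yQ'(x,y)\Phi(x,y)$ by $\lambda_1+e_x/\sigma$ outside $C_j$, and by $\Gamma_1+e_x/\sigma$ inside. With $a=1/(\sigma\lambda_1)$, it follows that, for every visited inner cell $x$,

$$\sum_yQ'(x,y)\Phi(x,y)e^{-ae_x}\le\begin{cases}\lambda_1,&x\not\subset C_j,\\ \Gamma_1,&x\subset C_j.\end{cases} \tag{6}$$

Define

$$\Pi=\prod_{k=1}^{\tau}\Phi(Z_k,Z_{k-1})\exp(-ae_{Z_k})$$

on $\{R_j>0\}$, and $\Pi=0$ elsewhere. By (2), the probability of a path multiplied by $R_j$ is at most the same expression with $Q'$ in place of $Q$. On $\{\tau=k\}$, the cell $Z_k$ lies in $C_j$, while $Z_{k-1},\dots,Z_1$ do not. Summing over $Z_0$, then over $Z_1$, and so on, we obtain from (6)

$$\hat E[R_j\Pi\,1_{\{\tau=k\}}]\le\Gamma_1\lambda_1^{k-1}. \tag{7}$$

*Paths with small average entropy.* Let $\zeta=a^{-1}\log\beta$, and consider the event

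$$F=\Big\{\frac1\tau\sum_{k=1}^\tau e_{Z_k}\le\zeta\Big\}.$$

Choose an integer $K$ with $\beta^K\ge G$, and any $b_0\ge\max\{v_*A^K,\ 2^{j+2}/\epsilon\}$.

Suppose that $\Lambda>b_0$ and $R_j>0$. The ratios $\bar V(Z_{k-1})/\bar V(Z_k)$, $1\le k\le\tau$, have product at least $\Lambda/v_*>A^K$. Therefore, either $\tau>K$ or one of these ratios exceeds $A$. In both cases,

$$\beta^\tau\prod_{k=1}^\tau\Phi(Z_k,Z_{k-1})\ge G\Lambda/v_*.$$

On $F$, this implies $\Lambda\le(v_*/G)\beta^{2\tau}\Pi$. By (7),

$$\hat E[\Lambda R_j1_{F\cap\{\Lambda>b_0\}}]\le\Gamma_2/G\le\epsilon/4. \tag{8}$$

*The remaining paths.* By (3), the Markov inequality, the definition of $w$, and (4),

$$\hat E[(\Lambda\wedge b)1_{F^c}]\le\frac{2^j(1+r(b))^2}{\zeta}\sum_xw(x)e_x\le\frac{2^j(1+r(b))^2}{\zeta}H. \tag{9}$$

For $b\ge b_0$, we have $r(b)-r(b_0)\le\hat E[(\Lambda\wedge b)1_{\{\Lambda>b_0\}}]$. Since $1\le(1-R_j)+R_j1_F+1_{F^c}$, inequalities (8)–(9) give, simultaneously for all $b\ge b_0$,

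$$r(b)-r(b_0)\le2^jD(b)+\epsilon/4+2^j\zeta^{-1}(1+r(b))^2H. \tag{10}$$

Now suppose that $r(B)>r(b_0)+\epsilon$. By continuity, there is $b\in(b_0,B)$ with $r(b)=r(b_0)+\epsilon$. Since $bD(b)$ is nondecreasing, $2^jD(b)\le2^j/b_0\le\epsilon/4$. By (A2), outside an exponentially rare event, $r(b_0)\le\pi(|l|)+1$. Then (10) forces

$$H\ge\frac{\epsilon\zeta}{2^{j+1}(\pi(|l|)+3)^2}.$$

This event is exponentially rare by Lemma 3.1. □

**Theorem 3.1.** The audited plan has the following properties, for every $\epsilon>0$.

(a) Under (A1), $L(\theta,t)\to J(\theta)$ in probability.

(b) Under (A1)–(A2), if $l$ has one sign, then $\{|L(\theta,t)|<|J(\theta)|-\epsilon\}$ is exponentially rare.

(c) Under (A1)–(A3), $\{|L(\theta,t)-J(\theta)|>\epsilon\}$ is exponentially rare.

In particular, if all designs satisfy (A1)–(A3), there is $\alpha>0$ such that, for every $M$,

$$\text{Prob}[I_{M,N}(t)=0]=O(e^{-\alpha t}).$$

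**Proof.** On $\{B\ge b\}$,

$$|L(\theta,t)-S_n(l_b)|\le r(B)-r(b)\le S_n((|l|-b)^+). \tag{11}$$

As $b\to\infty$, we have $\pi(l_b)\to J(\theta)$ and $\pi((|l|-b)^+)\to0$. Part (a) follows from (11), (A1), and Lemma 3.2.

If $l$ has one sign, then $|L(\theta,t)|\ge S_n(|l|\wedge b)$ on $\{B\ge b\}$. Together with (A2) and Lemma 3.2, this gives (b).

Part (c) follows from the first inequality in (11), with $b$ large and fixed, together with (A2) and Lemmas 3.2–3.3. For the last claim, take $\epsilon<(J(\theta_1)-J(\theta_2))/2$ and use a union bound. □

**Example 3.1.** Waiting times in a stable GI/G/1 queue satisfy $X_{k+1}=(X_k+\xi_{k+1})^+$, with i.i.d. increments of negative mean. Suppose that the service times are bounded, so that $\xi_k$ is bounded above. For small $s>0$, we have $E[e^{s\xi_1}]<1$. A multiple of $e^{sx}$ then satisfies (A3) for any polynomial $l$. The return time to 0 has an exponential moment, so Lemma 4.1 below gives (A1)–(A2). The audited comparison of mean waiting times therefore converges exponentially.

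## 4. Regenerative Simulation

Let $T=\min\{k\ge1:X_k=o\}$ be the cycle length, and let $T_0=\min\{k\ge0:X_k=o\}$. Write

$$f=|l|,\qquad Y=\sum_{k<T}f(X_k).$$

We consider designs with the following properties.

**(A4)** The chain is irreducible on a subset of $Z^d$, and every positive transition probability is at least some $p\in(0,1)$.

**(A5)** $E[e^{sT}]<\infty$ for some $s>0$.

Assumption (A4) covers irreducible uniformized DEDS driven by finitely many Poisson clocks with fixed rates. Assumption (A5) is the cycle condition of Ref. 1. The plan is given neither $p$ nor $s$.

A *regular problem* consists of $N$ designs satisfying (A4)–(A5), with $\pi(f)<\infty$ and distinct performance measures. A plan is *consistent* if $\text{Prob}[I_{1,N}(t)=1]\to1$ for every regular problem.

We treat two cases: *rewards*, where $l\ge0$ for all designs, and *costs*, where $l\le0$ for all designs. The *critical* designs are $\theta_2,\dots,\theta_N$ for rewards, and $\theta_1$ for costs. These are the designs for which overestimating $\pi(f)$ can cause an error.

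**Theorem 4.1.** Consider a regular problem with rewards or with costs, and let $M=1$.

(a) Some consistent plan converges exponentially on this problem if and only if every critical design satisfies

$$\pi(f^{1+\eta})<\infty\quad\text{for some }\eta>0. \tag{12}$$

The audited plan is consistent, and it converges exponentially whenever this condition holds.

(b) Some consistent ordinary plan converges exponentially on this problem if and only if every critical design satisfies

$$Y\le cT\quad\text{a.s., for some constant }c. \tag{13}$$

Comparison of time averages over runs of equal length is consistent, and it converges exponentially whenever this condition holds.

In either part, if the condition fails, every consistent plan of the kind considered satisfies

$$\lim_{t\to\infty}t^{-1}\log\text{Prob}[I_{1,N}(t)=0]=0. \tag{14}$$

We need three lemmas. We use throughout the cycle formula $\pi(g)=E[\sum_{k<T}g(X_k)]/E[T]$.

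**Lemma 4.1.** Assume (A5), with $\pi$ given by the cycle formula. Then (A1)–(A2) hold. If $g\ge0$ has a cycle sum with an exponential moment, then $\{S_n(g)>\pi(g)+\epsilon\}$ has exponentially decaying probability for each $\epsilon>0$. If (A4) and (12) also hold, then (A3) holds.

**Proof.** Assumption (A1) is the regenerative ergodic theorem. Fix $\delta>0$, and let $K=\lceil(1+\delta)n/E[T]\rceil$. By the Chernoff bound, except with exponentially small probability, the first $K$ cycles cover $n$ steps and their total sum of $g$ is at most $K(\pi(g)E[T]+\delta)$. Taking $\delta$ small proves the second claim. Applying it to $\sup|g|\pm g$ gives (A2).

Now assume (A4) and (12). The Hölder inequality, applied to the measure $E\sum_{k<T}$, shows that

$$E\Big[\sum_{k<T}e^{\delta k}(1+f(X_k))\Big]<\infty,\qquad \delta=s\eta/(1+\eta).$$

Every state can be reached within a cycle. Therefore,

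$$V(x)=E_x\Big[\sum_{k=0}^{T_0}e^{\delta k}(1+f(X_k))\Big]$$

is finite for all $x$, and $V\ge1+f$. For $x\ne o$, we have $V(x)=1+f(x)+e^\delta PV(x)$. Thus $PV(x)\le e^{-\delta}V(x)$, and $V(y)\le V(x)/p$ whenever $P(x,y)>0$. The state $o$ has finitely many successors. Hence the one-step growth factor of $V$ is bounded, and (A3) follows. □

A *finite modification* of $P$ is a kernel that has the same set of possible transitions and differs from $P$ in finitely many rows.

**Lemma 4.2.** If $P$ satisfies (A4)–(A5) and $\pi(f)<\infty$, then so does every finite modification of $P$, possibly with different constants.

**Proof.** Assumption (A4) is clear. Let $F$ be a finite set containing $o$ and the states with modified rows. Consider an excursion from a state of $F$ until the next visit to $F$. Only its first step is modified, so its new law is bounded by $1/p$ times its old law. Its length therefore has an exponential moment, and its sum of $f$ has finite mean, uniformly over the starting states in $F$.

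The chain observed at its visits to $F$ is finite and irreducible. Hence the number of excursions in a cycle has a geometrically decaying tail. It follows that the new cycle length has an exponential moment and that the new cycle sum has finite mean. □

**Lemma 4.3.** Fix a consistent plan and a critical design. Suppose that, for every $\kappa>0$, the kernel of this design has a finite modification $\tilde P$, with invariant law $\tilde\pi$, such that:

(i) $\tilde\pi(f)>\max_\theta|J(\theta)|$;

(ii) in the modified problem, the expected sum of $\mathrm{KL}(\tilde P(x,\cdot)\|P(x,\cdot))$ over the transitions simulated for this design is at most $\kappa t$.

Then (14) holds.

**Proof.** By Lemma 4.2 and (i), the modified problem is regular, and its best design is not $\theta_1$. Let $q_t$ and $\tilde q_t$ be the probabilities of not selecting $\theta_1$ in the original and modified problems. Consistency gives $\tilde q_t\to1$.

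By the chain rule, the sum in (ii) is the relative entropy between the laws of all that the plan observes. The data processing inequality gives

$$\kappa t\ge\tilde q_t\log(1/q_t)-\log2.$$

Let $t\to\infty$, and then let $\kappa\to0$. □

**Proof of Theorem 4.1.** *Sufficiency.* By Lemma 4.1 and Theorem 3.1(a), the audited plan is consistent. Under (12), apply Theorem 3.1(c) to the critical designs and Theorem 3.1(b) to the others. This proves exponential convergence.

Time averages are consistent by (A1). Under (13), $Y$ has an exponential moment, so Lemma 4.1 controls overestimation of $\pi(f)$ for the critical designs. For the other designs, underestimation is controlled by $S_n(f)\ge S_n(f\wedge b)$ and (A2).

*Necessity in (a).* Suppose that a critical design violates (12). Each possible path of $k$ steps has probability at least $p^k$. Hence $f(X_k)\le p^{-k}E[Y]$ a.s. on $\{k<T\}$, and so

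$$f(X_k)^{1+\eta}\le(E[Y])^\eta p^{-\eta k}f(X_k).$$

The cycle formula now shows that

$$\sum_{k\ge0}e^{\delta k}E[f(X_k)1_{\{k<T\}}]=\infty\quad\text{for every }\delta>0. \tag{15}$$

Let $u(x)=E_x[e^{sT_0}]$, which is finite and at least 1. For $x\ne o$, put $g(x,y)=e^su(y)/u(x)$. Then $\sum_yP(x,y)g(x,y)=1$. In particular, $g(x,y)\le1/p$ when $P(x,y)>0$.

Fix $a\in(0,1)$ with $a\log(1/p)<\min\{s,\kappa\}$. The row $P(x,y)g(x,y)^a$ has mass at most 1, by the Jensen inequality. It is dominated by the row $p^{-a}P(x,y)$, whose mass exceeds 1. A convex combination of the two is a probability row $P^\circ(x,\cdot)$ satisfying

$$P(x,y)g(x,y)^a\le P^\circ(x,y)\le p^{-a}P(x,y). \tag{16}$$

Set $P^\circ(o,\cdot)=P(o,\cdot)$. For a finite set $F$, let $P_F$ use the rows of $P^\circ$ on $F$ and those of $P$ elsewhere. This is a finite modification. By the upper bound in (16), each of its rows has relative entropy at most $a\log(1/p)<\kappa$ from the original row. Thus (ii) of Lemma 4.3 holds for every plan. The same bound gives

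$$E_F[T]\le\sum_{k\ge0}p^{-ak}\,\text{Prob}[T>k]<\infty,$$

uniformly in $F$.

Along a path $o,x_1,\dots,x_k$ that stays in $F$ and does not return to $o$, the lower bound in (16) telescopes. The probability of the path is multiplied by at least

$$e^{as(k-1)}(u(x_k)/u(x_1))^a\ge c_0e^{ask}.$$

Here $c_0\in(0,1]$ is independent of $F$ and of the path, because $x_1$ has finitely many possible values. Hence

$$E_F[Y]\ge c_0\sum_{k\ge0}e^{ask}E\big[f(X_k)1_{\{k<T,\ X_0,\dots,X_k\in F\}}\big].$$

By (15), this tends to infinity as $F$ increases to $\mathscr X$. So does the steady-state mean $E_F[Y]/E_F[T]$. Condition (i) holds for large $F$, and Lemma 4.3 gives (14).

*Necessity in (b).* Suppose that a critical design violates (13). Put $\delta=\kappa/\log(1/p)$. Choose a possible cycle $\gamma$, of length $k$ and with sum $Y_\gamma$. The ratio $Y_\gamma/k$ can be made arbitrarily large.

Let $\mu(x,y)$ be the expected number of transitions from $x$ to $y$ in a cycle, and let $\mu_\gamma(x,y)$ be their number in $\gamma$. Define

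$$\tilde\mu=\mu+(\delta/k)\mu_\gamma,\qquad \tilde P(x,y)=\tilde\mu(x,y)/\tilde\mu(x),$$

where a single argument denotes a row sum. This is a finite modification of $P$. The row and column sums of $\tilde\mu$ agree, so $\tilde\mu(\cdot)$ is invariant for $\tilde P$. Therefore,

$$\tilde\pi(f)=\frac{E[Y]+\delta Y_\gamma/k}{E[T]+\delta},$$

and (i) holds for a suitable $\gamma$.

Any law on the support of $P(x,\cdot)$ has relative entropy at most $\log(1/p)$ from $P(x,\cdot)$. By convexity,

$$\sum_x\tilde\mu(x)\,\mathrm{KL}(\tilde P(x,\cdot)\|P(x,\cdot))\le(\delta/k)\sum_x\mu_\gamma(x)\log(1/p)=\kappa.$$

The expected number of visits to $x$ in a modified cycle is $\tilde\mu(x)/\tilde\mu(o)\le\tilde\mu(x)$. Thus the expected sum of relative entropies over one cycle is at most $\kappa$.

An ordinary plan can be executed by generating $t$ independent cycles in advance and revealing an initial segment of each. Hence (ii) holds, and Lemma 4.3 gives (14). □

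**Example 4.1.** Let the designs be uniformized M/M/1 queues, with $l=-f$ and $f$ a holding cost. Let $\rho<1$ be the traffic intensity of the best design, so that $\pi(x)=(1-\rho)\rho^x$. A cycle can oscillate near any state for arbitrarily long. Hence (13) holds exactly when $f$ is bounded.

For $f(x)=x$, no consistent ordinary plan converges exponentially, but the audited plan does. The same is true for $f(x)=\rho^{-\gamma x}$ with $0<\gamma<1$, although the steady-state variance is infinite when $\gamma\ge1/2$. For $f(x)=\rho^{-x}(1+x)^{-2}$, the mean is finite, but no consistent plan converges exponentially.

**Remark 4.1.** The negative statements concern black-box plans. Their proofs use consistency only under changes of finitely many transition probabilities, such as state-dependent service rates. They do not apply to a procedure that is told that the system belongs to a given parametric family.

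## 5. Functions of Polynomial Growth

The audited plan uses a partition of the state space, and its guarantee is asymptotic. When a polynomial growth order is known, a simpler plan gives a bound that is uniform in the budget and the accuracy. It needs no partition. We assume the following.

**(A6)** There are positive integers $q,a$ and constants $C,c>0$ such that, a.s.,

$$|l(X_k)|\le C(k+1)^q\quad(0\le k<T),$$

$$\text{Prob}[T>2^ak\mid X_0,\dots,X_k]\le Ce^{-ck}\quad(k\ge1).$$

The first condition holds when the chain has bounded jumps and $l$ grows like a polynomial of degree $q$. The second follows from (A4)–(A5), because the conditional probability is at most $p^{-k}\,\text{Prob}[T>2^ak]$. Only $q$ is given to the plan.

A *branching cycle* starts at $o$ with weight 1. At each of the ages $1,2,4,\dots$, after its state is recorded, every copy that has not returned to $o$ is replaced by $2^q$ copies. These share its weight equally and continue independently. A copy stops when it returns to $o$, and that final state is not recorded.

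Let $Y^*$ and $T^*$ be the weighted sums of $l$ and of 1 over all recorded states. Let $W$ be the number of transitions simulated. The plan generates independent branching cycles until it has spent $n=\lfloor t/N\rfloor$ transitions on the design. Its estimate $L^*(\theta,t)$ is $\sum Y^*/\sum T^*$ over the completed branching cycles, or 0 if there are none.

**Theorem 5.1.** Under (A6), with $\pi$ given by the cycle formula, there are constants $C',c'>0$ such that, for all $t$ and all $\epsilon\in(0,1]$,

$$\text{Prob}[|L^*(\theta,t)-J(\theta)|>\epsilon]\le C'e^{-c't\epsilon^2}.$$

**Proof.** Splitting preserves expectations, so $E[Y^*]=J(\theta)E[T^*]$. A state recorded at age $k\ge1$ has weight $2^{-q\lceil\log_2k\rceil}\le k^{-q}$. Each recorded state is continued at least once. Hence

$$|Y^*|\le2^qCW,\qquad 1\le T^*\le W.$$

We show that $W$ has an exponential moment. If $N_j$ copies are alive just before the splitting at age $2^j$, then $W\le1+2^q\sum_j2^jN_j$. Put $G=2^{qa}$. A copy alive at age $2^j$ has at most $G$ descendants alive at age $2^{j+a}$. By (A6), the conditional probability that it has any is at most $GCe^{-c2^j}$.

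For such a copy, let $\Sigma$ be the sum of $2^i$ over the copy and its descendants alive at the ages $2^i$, where $i=j,j+a,j+2a,\dots$. First cut this sum off at a finite age. Set $\sigma=c/(2^{a+2}G)$. We claim that

$$E[e^{\sigma\Sigma}\mid\text{past}]\le e^{2\sigma2^j}\quad\text{for }j\ge j_0,$$

with $j_0$ independent of the cutoff. This is immediate at the last retained age. By downward induction and conditional independence, the left side is at most

$$e^{\sigma2^j}\big(1+GCe^{-c2^j}e^{2\sigma G2^{j+a}}\big)=e^{\sigma2^j}\big(1+GCe^{-c2^{j-1}}\big).$$

This is at most $e^{2\sigma2^j}$ for all large $j$, which proves the claim. Monotone convergence removes the cutoff.

The number of copies up to age $2^{j_0+a}$ is bounded. Thus $W$ is at most a constant plus $2^q$ times a sum of boundedly many such variables $\Sigma$. By the Hölder inequality, $W$ has an exponential moment.

Consequently, except with probability $O(e^{-c_1n})$ for some $c_1>0$, the number of completed branching cycles lies between $n/(4E[W])$ and $n$. On this event, an error greater than $\epsilon$ implies

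$$\max_{k\le n}\Big|\sum_{i=1}^k(Y_i^*-J(\theta)T_i^*)\Big|>\frac{\epsilon n}{4E[W]}.$$

The summands are i.i.d., have mean zero, and have an exponential moment. The maximal Bernstein inequality gives the result. □

## 6. Conclusions

We have constructed one simulation plan that extends exponential convergence from bounded to unbounded performance functions under a drift condition that the plan need not know. For selecting the best design in a regular problem with rewards or costs, it converges exponentially whenever any consistent plan does. The exact requirement is a steady-state moment of order greater than one for the critical designs. Ordinary runs require bounded cycle averages instead.

The following questions remain open.

(i) We have determined when the error exponent can be positive, but not how large a single plan can make it. The constants in Section 3 are conservative.

(ii) The converse in Section 4 uses a lower bound on the positive transition probabilities and a performance function of one sign. An exact condition without these restrictions is not given here.

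(iii) It would be useful to combine the generality of the audited plan with the simplicity and the finite-time bound of branching cycles.
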